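# A SHORT PROOF OF LEMBERSKY'S THEOREMS ON CONTINUOUS TIME MARKOV DECISION CHAINS

Claude

*Autonomous unpublished manuscript*

Lembersky proved that in a continuous time Markov decision chain with finitely many states and actions, the maximal reward over a duration $t$ equals an affine function of $t$ plus a vanishing error. He deduced that initially stationary ε-optimal policies exist. We give a short, self-contained proof of both results, with no assumption on the chain structure. A linear differential inequality for a single decision rule shows that the largest limiting oscillation $M$ of the rewards about their linear trend satisfies $M\le(1-p)M$ for some $p>0$.

## 1. Introduction.

This paper concerns the maximal expected reward $V(t)$ in a finite state and action, continuous time Markov decision chain of duration $t$. We reprove two theorems of Lembersky [12]. Theorem 1 says that $V(t)-tU$ converges, where $U$ is the maximal average return rate. Theorem 2 says that at most ε is lost, whatever the duration, by using one fixed decision rule until a fixed time before the end and acting optimally thereafter.

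The proof in [12] has twelve lemmas, several of them proved elsewhere. It passes to a reduced system, studies the trajectories issuing from limit points, invokes bias-optimal decision rules, and treats the recurrent states before the others. Zijm [17] later gave another proof and obtained an exponential rate. Guéant and Manziuk [6] prove a related convergence theorem under connectedness and strict monotonicity hypotheses. After the same reduction, one can also appeal to general theorems on nonexpansive maps, such as those of Ishikawa [8], Lins [13], or Nussbaum and Sine (see [1]). The main work then lies in the theorem quoted.

The closest precedent for our argument is in discrete time, where the theory is due to Brown [4], Lanery [11], and Schweitzer and Federgruen [16], among others. The usual proof for aperiodic chains derives inequalities for both the upper and the lower limit of the centered rewards. It shows by a separate argument that these limits agree on recurrent states, and then extends the equality to transient states; see [7], [9] and [15, Section 9.4]. From that proof we take the idea of choosing a decision rule that is best against the upper limit. The same use of an upper limit is familiar for Hamilton–Jacobi equations [2]. Our two preliminary lemmas are also known, and are proved for completeness. The first is the verification argument for Bellman's equation (see Miller [14]). The second follows the vanishing discount method of Blackwell [3] and Kohlberg [10].

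The simplification is in Section 3, where one estimate settles all states at once. We need no reduced system, no analysis of limit sets, no classification of states, and no theory of average-optimal or bias-optimal policies. The accounts of [7], [9], [15] and [17] above are from memory; in particular, we have not been able to compare our proof with the text of [17].

### 1.1. *The decision processes.*

The model is that of [12]. The states are $1,\dots,N$, and state $i$ has a finite nonempty action set $A_i$. An action $a\in A_i$ has a reward rate $r(i,a)$ and transition rates $q(j\mid i,a)$, which are nonnegative for $j\ne i$ and sum to zero over $j$. A *decision rule* is an element $f$ of $F=\prod_i A_i$. It determines the vector $r(f)$ with entries $r(i,f(i))$ and the matrix $Q(f)$ with entries $q(j\mid i,f(i))$.

The variable $t$ measures time remaining. A *policy* is a measurable map $\pi:[0,\infty)\to F$. Its transition matrices $P(t,s;\pi)$, $t\ge s\ge0$, are the stochastic matrices determined by $\partial_tP=Q(\pi(t))P$ and $P(s,s;\pi)=I$. They equal $e^{(t-s)Q(f)}$ when $\pi=f$ on $[s,t]$. With terminal reward $v\in\mathbb R^N$, the expected reward over duration $t$ is

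$$V^t(\pi,v)=P(t,0;\pi)v+\int_0^tP(t,s;\pi)\,r(\pi(s))\,ds .$$

As a function of $t$, this is the unique solution of

$$W'=r(\pi(t))+Q(\pi(t))W,\qquad W(0)=v. \tag{1}$$

Solutions of differential equations and inequalities are understood to be locally absolutely continuous and to satisfy them almost everywhere. Inequalities, maxima, and upper and lower limits of vectors are taken componentwise. We write $|x|=\max_i|x_i|$ and $\mathbf 1=(1,\dots,1)^\top$.

### 1.2. *Statement of results.*

Fix $v$. A policy $\pi^*$ is *optimal* if $V^t(\pi^*,v)\ge V^t(\pi,v)$ for all $\pi$ and $t$. Lemma 1 shows that such policies exist. Let $\pi^*$ be any one of them, and put

$$V(t)=V^t(\pi^*,v),\qquad U=\limsup_{t\to\infty}V(t)/t .$$

A policy $\pi$ is *ε-optimal* if $|V(t)-V^t(\pi,v)|\le\varepsilon$ for all $t\ge0$.

**THEOREM 1.** *For every finite state and action chain as above and every terminal reward $v$, the vector $V(t)-tU$ has a finite limit as $t\to\infty$.*

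**THEOREM 2.** *In the same setting, some decision rule $f$ has the following property. For each $\varepsilon>0$ one can find $t(\varepsilon)>0$ such that the policy $\pi^\varepsilon$, equal to $\pi^*$ on $[0,t(\varepsilon))$ and to $f$ on $[t(\varepsilon),\infty)$, is ε-optimal.*

## 2. Preliminaries.

A change in the unit of time multiplies $q$, $r$ and $U$ by one positive constant and affects neither theorem. We may therefore assume that every $q(i\mid i,a)\ge-1$, so that every matrix $I+Q(f)$ is stochastic. Define

$$H(x)=\max_{f\in F}\,[r(f)+Q(f)x],\qquad T(x)=x+H(x).$$

The $i$th component of $r(f)+Q(f)x$ depends on $f$ only through $f(i)$. Hence some rule *attains* $H(x)$, meaning that it achieves the maximum in all components together. Since the matrices $I+Q(f)$ are stochastic,

$$x\le y+\varepsilon\mathbf 1\quad\text{implies}\quad T(x)\le T(y)+\varepsilon\mathbf 1. \tag{2}$$

In particular $|T(x)-T(y)|\le|x-y|$, and $H$ is Lipschitz.

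We use three elementary facts.

**(A)** *If $z'\le Q(\pi(t))z$ on $[s,\infty)$, then $z(t)\le P(t,s;\pi)z(s)$ for $t\ge s$.* By variation of constants, the left side minus the right is $\int_s^tP(t,u;\pi)[z'(u)-Q(\pi(u))z(u)]\,du\le0$.

**(B)** *As $t\to\infty$, $e^{tQ(f)}$ tends to a stochastic matrix $P^*(f)$* ([5], page 236). Indeed, the eigenvalues of $Q(f)$ lie in the disc $|\zeta+1|\le1$, so the nonzero ones have negative real part. Boundedness of $e^{tQ(f)}$ excludes a nontrivial Jordan block at zero.

**(C)** *If $H(x+tu)$ is bounded along some sequence $t\to\infty$, then there is a rule $f$ with $Q(f)u=0$ and $H(x+tu)=r(f)+Q(f)x$ for all large $t$.* Each component of $H(x+tu)$ is a maximum of finitely many affine functions of $t$. Thus one rule $f$ attains $H(x+tu)$ for all large $t$, and the hypothesis forces the slope $Q(f)u$ to vanish.

**LEMMA 1.** *For each $x\in\mathbb R^N$, the equation $X'=H(X)$ has a unique solution on $[0,\infty)$ with $X(0)=x$. It satisfies $X(t)=\max_\pi V^t(\pi,x)$, and one policy achieves this maximum for all $t$. Any two solutions satisfy $|X(t)-\tilde X(t)|\le|X(0)-\tilde X(0)|$.*

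PROOF. Existence and uniqueness hold because $H$ is Lipschitz. Order $F$, and let $\sigma(t)$ be the first rule attaining $H(X(t))$. Each rule attains it on a closed set of times, so $\sigma$ is measurable. By (1), $X(t)=V^t(\sigma,x)$.

For any policy $\pi$, the function $z(t)=V^t(\pi,x)-X(t)$ satisfies $z'\le Q(\pi(t))z$ and $z(0)=0$. Hence $z\le0$ by (A).

Finally, replacing $x$ by $\tilde x$ changes each $V^t(\pi,x)$ by $P(t,0;\pi)(\tilde x-x)$. It therefore changes their maximum by at most $|\tilde x-x|$. ∎

Thus optimal policies exist, and $V'=H(V)$.

**LEMMA 2.** *The functions $V(t)-tU$ and $H(V(t))$ are bounded.*

PROOF. For each integer $n\ge1$, the contraction $\frac n{n+1}T$ has a fixed point $x_n$. From $(n+1)x_n=nT(x_n)$ and $|T(x_n)|\le|x_n|+|T(0)|$ we get

$$H(x_n)=x_n/n,\qquad |x_n|\le n|T(0)|.$$

Some rule $g$ attains $H(x_n)$ for infinitely many $n$, and we consider only these $n$. Then $x_n=n(I-nQ(g))^{-1}r(g)$, the inverse existing because $Q(g)$ has no positive eigenvalue. By Cramer's rule, the components of $x_n$ are rational functions of $n$. Since they are $O(n)$, there are vectors $h,u$ with $x_n=h+nu+o(1)$. Consequently

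$$H(h+nu)=x_n/n+o(1)\to u .$$

By (C), there is a $t_0$ such that $H(h+tu)=u$ for all $t\ge t_0$. Thus $X(t)=h+(t_0+t)u$ solves $X'=H(X)$, and $V-X$ is bounded by Lemma 1. It follows that $u=U$ and that $V(t)-tU$ is bounded. So is $H(V)-u=H(V)-H(X)$, since $H$ is Lipschitz. ∎

## 3. Proof of Theorem 1.

Set

$$Y=\limsup_{t\to\infty}\,[V(t)-tU],\qquad L(t)=Y+tU,\qquad z(t)=L(t)-V(t).$$

By Lemma 2, $Y$ is finite and $z$ is bounded. By the definition of $Y$,

$$\liminf_{t\to\infty}z_j(t)=0\qquad\text{for every state } j. \tag{3}$$

We must show that $z(t)\to0$.

**LEMMA 3.** *There is a rule $f$ such that $r(f)+Q(f)L(t)\ge U$ for all $t\ge0$.*

PROOF. Since $H(V)$ and $L-V$ are bounded, so is $H(L)$. By (C), there is a rule $f$ for which $c=r(f)+Q(f)L(t)$ does not depend on $t$, and $H(L(t))=c$ for large $t$.

Let $\varepsilon>0$. For large $t$ we have $V\le L+\varepsilon\mathbf 1$ by (3), and so by (2),

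$$V'+V=T(V)\le T(L)+\varepsilon\mathbf 1=L+c+\varepsilon\mathbf 1 .$$

Equivalently, $z'+z\ge U-c-\varepsilon\mathbf 1$. Multiplying by $e^t$ and integrating gives $\liminf z(t)\ge U-c-\varepsilon\mathbf 1$. The left side is zero by (3) and $\varepsilon$ is arbitrary, so $c\ge U$. ∎

PROOF OF THEOREM 1. With $f$ as in Lemma 3,

$$z'=U-H(V)\le[r(f)+Q(f)L]-[r(f)+Q(f)V]=Q(f)z .$$

By (A), $z(t+s)\le e^{sQ(f)}z(t)$ for all $s,t\ge0$. Put $d=\limsup_{s\to\infty}z(s)$. Letting $s\to\infty$ and using (B), we obtain

$$d\le P^*(f)\,z(t)\qquad\text{for every } t\ge0. \tag{4}$$

Let $M=d_i$ be the largest component of $d$, and choose $j$ with $p=P^*_{ij}(f)>0$. By (3), there are times $t_n\to\infty$ with $z_j(t_n)\to0$. Along these times, row $i$ of (4) gives

$$M\le\sum_{k\ne j}P^*_{ik}(f)\,d_k\le(1-p)M .$$

Hence $M\le0$. Together with (3), this shows that $z(t)\to0$, that is, $V(t)-tU\to Y$. ∎

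## 4. Proof of Theorem 2.

The rule $f$ of Lemma 3, which was chosen without reference to ε, serves here as well.

PROOF OF THEOREM 2. Since $z(t)\to0$, there is a $\tau=t(\varepsilon)>0$ such that $|z(t)|\le\varepsilon/2$ for $t\ge\tau$. Let $W(t)=V^t(\pi^\varepsilon,v)$. Then $W=V$ on $[0,\tau]$. On $[\tau,\infty)$, equation (1) and Lemma 3 give

$$(L-W)'=U-r(f)-Q(f)W\le Q(f)(L-W).$$

By (A), $L(t)-W(t)\le e^{(t-\tau)Q(f)}z(\tau)\le\frac\varepsilon2\mathbf 1$ for $t\ge\tau$. For these $t$, therefore,

$$0\le V(t)-W(t)=[L(t)-W(t)]-z(t)\le\varepsilon\mathbf 1 .$$

Thus $\pi^\varepsilon$ is ε-optimal. ∎

## 5. Remarks.

Lembersky calls a rule with the property in Theorem 2 *preferred*. The proof shows that any rule attaining $H(Y+tU)$ for all large $t$ is preferred, and that any sufficiently large $t(\varepsilon)$ will do.

In [12], optimal policies are taken to be piecewise constant, as a theorem of Miller [14] permits, and the convergence proof uses this property. Here measurability suffices, so that theorem is not needed. The results apply in particular to the piecewise constant optimal policies of [12].

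The periodic behavior that can occur in discrete time is excluded by (B), whose analogue fails for the powers of a periodic stochastic matrix. Our argument gives no rate of convergence; for that, see [17].
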